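# Covering Ellipsoids and Sensor Selection under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of the regularised minimum volume covering ellipsoid is a fractional sensor selection problem for a Gaussian process. We study the integral problem, in which the selected sensors must form a base of a matroid. Submodularity guarantees a fraction $1-1/e$ of the optimal information gain. For every matroid given by a rational matrix, we give a randomised polynomial-time algorithm that achieves $\rho-\varepsilon$, where $\rho=0.7862\ldots$, for all kernels and noise levels. Without regularisation it finds a base whose determinant is within a factor $e^{m+\varepsilon}$ of the largest, where $m$ is the smaller of the rank and the dimension. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constants $\rho$ and $e$ are best possible, even for partition constraints. For a matroid given only by an independence oracle we obtain $2/3$ and $2e$ in their place.

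## 1 Introduction

The minimum volume covering ellipsoid (MVCE) is dual to D-optimal experimental design. Dolia et al. [8] regularised the ellipsoid so that it can be computed in a kernel-defined feature space, and named sensor management and Gaussian process design among its applications. Their dual problem assigns fractional weights to $n$ candidate measurements. To deploy sensors one must choose a set $S$ of them. With kernel matrix $K$ and noise variance $\gamma$, the aim is to maximise
$$J(S)=\log\det(I+K_S/\gamma),$$
which is twice the information gain. Here $K_S$ is a principal submatrix. The admissible sets are often the bases of a matroid: a fixed number of sensors, one measurement per time slot, or a spanning tree of links.

Since $J$ is monotone and submodular, a fraction $1-1/e$ of the optimum is attainable under any matroid [7]. Curvature improves this by an amount that depends on the kernel [22], and the problem is NP-hard to approximate within a constant very close to one [19]. For the unregularised determinant, let $r$ be the rank of the matroid and $m=\min(r,\operatorname{rank}K)$. Nikolov [17] obtained the factor $e^{m+o(m)}$ under a cardinality constraint by rounding an MVCE.

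Other constraints have proved harder. When $m=r$, the optimal *value* can be estimated within $e^m$ for partition matroids [18], within $e^{2m}$ for matroids carrying a stable polynomial [1], and within $e^{O(m)}$ in general [2]. These methods do not return a good set, and the natural rounding may succeed with exponentially small probability [10]. The best published algorithms known to us that do return a set lose $m^{O(m)}$ [5, 6].

The main result of this paper is an algorithm that rounds a matroid version of the regularised MVCE with arbitrarily small loss, provided the matroid is given by a rational matrix. This covers the three examples above. It yields the ratio $0.7862\ldots-\varepsilon$ for $J$ and the factor $e^{m+\varepsilon}$ for the determinant.

We also prove that neither constant can be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For an arbitrary matroid our guarantee loses a factor two in the noise variance. This still leads to the ratio $2/3>1-1/e$, but we do not determine the optimal ratio in that case.

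## 2 The Covering Ellipsoid of a Matroid

Assume that $K$ is rational and positive semidefinite, with $K_{ij}=x_i'x_j$ and $x_i\in\mathbb R^d$. We absorb $\gamma$ into $K$. The matroid has rank $r\ge1$, and we discard elements that lie in no base. Let $\mathcal P$ be the convex hull of the indicator vectors $1_B$ of the bases.

The soft margin problem of [8] minimises $\log\det M+\operatorname{trace}M^{-1}$ plus an average of the largest Mahalanobis distances $x_i'M^{-1}x_i$. We charge these distances logarithmically, and weight them by a point $\alpha\in\mathcal P$:
$$\Phi_K(\alpha)=\min_{M\succ0}\Big[\log\det M+\operatorname{trace}M^{-1}-d+\sum_i\alpha_i\log(1+x_i'M^{-1}x_i)\Big].\tag{1}$$

*Kernel version.* Substitute $\log(1+c)=\min_{z>0}(zc+z-1-\log z)$ in each term. The best $M$ for given $z$ is $I+\sum_i\alpha_iz_ix_ix_i'$. With $A=\operatorname{diag}(\sqrt{\alpha_iz_i})$ this gives
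$$\Phi_K(\alpha)=\min_{z>0}\Big[\log\det(I+AKA)+\sum_i\alpha_i(z_i-1-\log z_i)\Big].\tag{2}$$
Alternating the two minimisations shows that we may restrict to $M\succeq I$ and $1/(1+K_{ii})\le z_i\le1$. In particular the minima are attained. Problem (2) is convex in $\log z$. By (1), $\Phi_K$ is concave, and is Lipschitz in $\alpha_i$ with constant $\log(1+K_{ii})$. It can therefore be maximised over $\mathcal P$ to any additive accuracy in polynomial time [13].

*The value at a base.* Define
$$V(\lambda)=\min_{z>0}\big[\log(1/z+\lambda)+z-1\big].$$
The minimiser is the $z\in(0,1]$ with $\lambda=(1-z)/z^2$, and $V(\lambda)=z-1-2\log z$. This function is known as the mean of $\log(1+\lambda x)$ under the square Marchenko–Pastur law [23]. Put
$$\rho=\min_{\lambda>0}\frac{V(\lambda)}{\log(1+\lambda)}=0.7862\ldots$$
The derivative of $V$ with respect to $\log(1+\lambda)$ is $1-z+z^2$, which first falls and then rises. So the ratio has a single minimum, which lies near $\lambda=7.2$.

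We have $1-z\le\lambda/(1+\lambda)$, and for $\kappa\ge1$ also $(1+\lambda/\kappa)/(1+\lambda)\ge\kappa^{-\lambda/(1+\lambda)}$. Hence
$$V(\lambda/\kappa)\ge\log(1+\lambda)-(1+\log\kappa)\frac{\lambda}{1+\lambda}.\tag{3}$$

At $\alpha=1_B$ the objective in (2) is $\log\det(\operatorname{diag}(1/z_i)+K_B)+\sum_{i\in B}(z_i-1)$. By Fiedler's inequality [12], the determinant of a sum of two symmetric matrices is at least the product of the sums of their eigenvalues, under some pairing. Therefore
$$\Phi_K(1_B)\ge\sum_{j=1}^rV\big(\lambda_j(K_B)\big).\tag{4}$$

## 3 The Expected Determinant of a Random Base

We treat two cases together.

- If the matroid is represented by the columns of a rational $r\times n$ matrix $R$, put $\kappa=1$ and $h(S)=\det(R_S)^2$.
- If it is given by an independence oracle, put $\kappa=2$ and let $h$ be the indicator function of the bases.

For $y>0$ let $P_y$ be the distribution on bases proportional to $h(S)y^S$, where $y^S=\prod_{i\in S}y_i$. Let $\alpha(y)$ be its vector of marginals.

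We use the following facts from [3, 4] about homogeneous polynomials with nonnegative coefficients. Such a polynomial is *stable* if it has no zero with all variables in the open upper half plane. Stable polynomials belong to the larger class of *Lorentzian* polynomials, and we include zero in both classes.

- **(P1)** Both classes are closed under products, substitution of nonnegative linear forms, and derivatives in nonnegative directions.
- **(P2)** The polynomial $\det(\sum_iu_iA_i)$ is stable if all $A_i\succeq0$. For a matroid on $[n]$, the polynomials $\sum_Bu^B$ and $\sum_Tq^{-\operatorname{rk}T}u^Tu_0^{n-|T|}$, with $0<q\le1$, are Lorentzian.
- **(P3)** The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.
- **(P4)** If $c_2u_0^k+(c_3u+c_0\tilde w)u_0^{k-1}+c_1u\tilde wu_0^{k-2}$ is Lorentzian, then $c_1c_2\le2c_0c_3$. If it is stable, then $c_1c_2\le c_0c_3$.

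The next result says that the ellipsoid value is attained on average. Inequality (5) in its proof uses Gurvits's capacity method [14], in the form developed in [1, 2].

**Proposition 1.** *For all $y>0$, $\ \log E_{S\sim P_y}\det(I+K_S)\ge\Phi_{K/\kappa}(\alpha(y))$.*

*Proof.* Write $\alpha=\alpha(y)$, and let
$$a(u)=E\prod_{i\in S}(1+u_i),\qquad b(w)=\sum_T\det(K_T)w^T.$$
Put $f_0=a(u)b(w)$, and let $f_j$ be $(1+\partial_{u_j}\partial_{w_j})f_{j-1}$ evaluated at $u_j=w_j=0$. Then
$$f_n=\sum_TP_y(T\subseteq S)\det K_T=E\det(I+K_S).$$

Fix positive values of the other variables, and write $f_{j-1}=c_0+c_1u_j+c_2w_j+c_3u_jw_j$. We claim that $c_1c_2\le\kappa c_0c_3$. Consider
$$\Big(E\prod_{i\in S}(u_0+u_i)\Big)\det\big(\operatorname{diag}(\tilde w)+u_0K\big).$$
By (P1) and (P2) this is Lorentzian, and it is stable when $\kappa=1$. At $u_0=1$ it equals $f_0(u,1/\tilde w)\prod_i\tilde w_i$. In these variables step $j$ applies $\partial_{u_j}+\partial_{\tilde w_j}$ and sets both variables to zero, which preserves both classes. After $j-1$ steps, replace the other variables by multiples of $u_0$. The claim then follows from (P4).

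Let $0\le\tau<1$ and $\beta=\tau^\tau(1-\tau)^{1-\tau}\ge(\tau/e)^\tau$, so that $\inf_{u>0}(1+cu)/u^\tau=c^\tau/\beta$. Normalise $c_0=1$. If $c_3>0$, increase $c_1$ and $c_2$ until $c_1c_2=\kappa c_3$. Then $f_{j-1}\le(1+c_1u_j)(1+c_2w_j)$, and so
$$\inf_{u_j,w_j>0}\frac{f_{j-1}}{(u_jw_j)^\tau}\le\frac{(\kappa c_3)^\tau}{\beta^2}\le\frac{\kappa^\tau(1+c_3)}{\beta}\le\Big(\frac{\kappa e}{\tau}\Big)^\tau f_j.$$
The case $c_3=0$ follows by taking a limit. By induction, for every vector $\tau\in[0,1)^n$,
$$f_n\ge\prod_i\Big(\frac{\tau_i}{\kappa e}\Big)^{\tau_i}\ \inf_{u>0}\frac{a(u)}{u^\tau}\ \inf_{w>0}\frac{b(w)}{w^\tau}.\tag{5}$$

Let $z$ attain (2) for $K/\kappa$, and choose $\tau_i=\alpha_i(1-z_i)$. Stationarity gives $w_i\partial_i\log b=\tau_i$ at $w_i=\alpha_iz_i/\kappa$. By convexity in $\log w$, this point attains the last infimum in (5). Jensen's inequality gives $a(u)\ge\prod_i(1+u_i)^{\alpha_i}$, so the other infimum is at least $\prod_i\alpha_i^{\alpha_i}\tau_i^{-\tau_i}(\alpha_iz_i)^{-\alpha_iz_i}$. Substituting both,
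$$\log f_n\ge\log b(\alpha z/\kappa)+\sum_i\alpha_i(z_i-1-\log z_i)=\Phi_{K/\kappa}(\alpha).\qquad\square$$

## 4 Sampling Analysis

The expectation in Proposition 1 may be carried by very rare bases. To find them we sample from
$$Q_y(S)\propto P_y(S)\det(I+K_S).$$
We follow the annealing scheme of Jerrum, Sinclair and Vigoda [15]. We recall two further devices from a recent preprint on counting common bases of two matroids [20]: the recursion in Lemma 2, and bounding variances only after averaging over defect classes. We claim no novelty for these, and prove everything that our weights require.

*Weights.* Assume $n\ge2$, and take $2n$ elements arranged in pairs $\{i,\bar i\}$. Let $N=(I+K)^{-1}$. For $\theta\ge0$, give an $n$-element set $A=S\cup\bar T$ the positive weight
$$W(A)=y^S\,h_\theta(S)\det(I+\theta N_T).$$
Here $h_\theta(S)=\det(I+\theta R_S'R_S)$ in the represented case, and $h_\theta(S)=(1+\theta)^{\operatorname{rk}S}$ in the oracle case.

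The polynomial $H(u)=\sum_AW(A)u^{A^c}$ is Lorentzian. Indeed, up to positive scalings it is the coefficient of $u_0^n$ in
$$\Big(\sum_Sh_\theta(S)u_0^{|S|}u^{[n]\setminus S}\Big)\det\big(\operatorname{diag}(u_{\bar 1},\dots,u_{\bar n})+u_0(I+\theta N)\big).$$
Both factors are covered by (P2). In the oracle case we apply it to the dual matroid with $q=1/(1+\theta)$.

Let $\Omega_0$ be the class of *transversals*, the sets with one element from each pair. For $i\ne j$, let $\Omega_{ij}$ be the *defect class* of sets with no element from pair $i$, two from pair $j$, and one from every other pair. Denote the total weights of these classes by $Z$ and $Z_{ij}$, and their union by $\Omega$. Let $\nu=W/Z$ on $\Omega_0$.

**Lemma 1.** *For distinct $i,j,l$ we have $4Z_{ij}Z_{ji}\le Z^2$ and $Z_{il}Z_{lj}\le ZZ_{ij}$.*

*Proof.* Identify the two variables of each pair in $H$, and take the linear coefficient in every pair other than $i$ and $j$. This leaves $Z_{ij}u_i^2+Zu_iu_j+Z_{ji}u_j^2$, and (P3) gives the first inequality.

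If we retain pair $l$ as well and differentiate in $u_i$, we obtain
$$2u_i(Z_{il}u_j+Z_{ij}u_l)+Zu_lu_j+Z_{lj}u_l^2+Z_{jl}u_j^2.$$
Its Hessian has determinant $8(ZZ_{ij}Z_{il}-Z_{ij}^2Z_{jl}-Z_{il}^2Z_{lj})$, which is nonnegative by (P3). $\square$

*Transport.* A *frame* is a set $F$ that contains both elements of exactly one pair. The pairs that it misses entirely are *open*, and $F$ is *complete* if there are none.

For $s\in F$, let $C_s$ consist of the sets obtained from $F-s$ by adding one element of each open pair. Let $m_s$ be their total weight. They all lie in one class, whose total weight we call $Z_s$.

For an open pair $j$ and distinct $s,t\in F$, let $g^j_{st}$ be the total weight of the sets obtained from $F-s-t$ by adding both elements of pair $j$ and one element of each other open pair. For $v\in\mathbb R^F$ put $q_j(v)=-\sum_{s\ne t}g^j_{st}v_sv_t$, the sum being over ordered pairs.

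Fix $\phi:\Omega\to\mathbb R$ and a number $c_F$ for each complete frame. The *energy* of a complete frame is
$$\sum_{s\in F}\frac{m_s}{Z_s}\big(\phi(F-s)-c_F\big)^2.$$
Let $\mathcal E$ be the total energy, and $\mathcal E_F$ that of the complete frames containing $F$.

**Lemma 2.** *Let the frame $F$ contain pair $i$, and suppose that $\sum_sv_sm_s=0$. Then*
$$\Big(\sum_{s\in F}v_s\sum_{A\in C_s}W(A)\phi(A)\Big)^2\le\mathcal E_F\Big(\sum_{s\in F}Z_sm_sv_s^2+\sum_{j\ \mathrm{open}}Z_{ji}\,q_j(v)\Big).$$

*Proof.* Let $j=\{a,b\}$ be the first open pair. Pass to the frames $F+a$ and $F+b$, so that $m_s$ splits as $m_s^a+m_s^b$. The new families $C_a$ and $C_b$ are identical, and we call their weight $\mu$. Keep the old coordinates of $v$, and set
$$v_a=-\frac1\mu\sum_{s\in F}v_sm_s^a,\qquad v_b=-v_a.$$
Both new frames satisfy the hypothesis. Their signed measures $\sum_sv_sW|_{C_s}$ add up to that of $F$.

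For any other open pair $l$, the two new values of $q_l$ add up to the old value. This is because the old terms split between the two frames, while the new terms cancel since $g^l_{sa}=g^l_{sb}$.

Next we show that
$$2\mu v_a^2\le q_j(v).\tag{6}$$
Differentiate $H$ in each element that lies outside $F$ and outside the open pairs. Apply $\partial_l+\partial_{\bar l}$ for each open pair $l\ne j$, and then set all these variables to zero. The result is a Lorentzian quadratic in the variables of $F\cup\{a,b\}$. Its Hessian $G$ has zero diagonal, and
$$G_{st}=g^j_{st},\qquad G_{sa}=m_s^b,\qquad G_{sb}=m_s^a,\qquad G_{ab}=\mu.$$
The form $G$ is positive at $(0,1,1)$, and $\xi=(v,v_a,-v_a)$ is $G$-orthogonal to this vector. By (P3), $0\ge\xi'G\xi=-q_j(v)+2\mu v_a^2$, which is (6).

Continue splitting until all frames are complete. In each complete frame the signed measure has total mass zero, so we may subtract the frame's constant from $\phi$. By the Cauchy–Schwarz inequality, the left side of the lemma is at most $\mathcal E_F$ times the sum of $\sum_sZ_sm_sv_s^2$ over these complete frames.

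The elements of the original frame contribute $\sum_{s\in F}Z_sm_sv_s^2$ to this sum. The elements of an open pair $j$ contribute $Z_{ji}\sum2\mu v_a^2$, summed over the frames at which $j$ was split. By (6) and the additivity of $q_j$, this is at most $Z_{ji}q_j(v)$. $\square$

Let $\bar\phi$ agree with $\phi$ on $\Omega_0$, and equal the $W$-weighted mean of $\phi$ on each defect class.

**Lemma 3.** *If $|\phi|\le1$, then on every class the $W$-weighted mean of $(\bar\phi-E_\nu\phi)^2$ is at most $16n\mathcal E+8n\sqrt{\mathcal E}$.*

*Proof.* Reveal a transversal one pair at a time. Let $\sigma$ be a choice in the first $i-1$ pairs, and write $Z^\sigma$ and $Z_{ij}^\sigma$ for the weights restricted to that choice. For $F=\sigma\cup\{i,\bar i\}$ we have $Z^\sigma=m_i+m_{\bar i}$. The martingale decomposition of the variance is
$$\operatorname{Var}_\nu\phi=\sum_{i,\sigma}\frac{m_im_{\bar i}}{ZZ^\sigma}\Delta_\sigma^2,$$
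where $\Delta_\sigma$ is the difference between the means of $\phi$ on $C_i$ and $C_{\bar i}$.

Apply Lemma 2 with $v_i=1/m_i$, $v_{\bar i}=-1/m_{\bar i}$ and the other coordinates zero. It bounds each term by $\mathcal E_Fb_\sigma$, where
$$b_\sigma=1+2\sum_{j>i}\frac{Z^\sigma_{ij}Z_{ji}}{ZZ^\sigma}.$$
Each term is also at most $\nu(\sigma)$, and hence at most $\sqrt{\nu(\sigma)b_\sigma\mathcal E_F}$. Lemma 1 gives $\sum_\sigma\nu(\sigma)b_\sigma\le n$ for each $i$. A complete frame determines $(i,\sigma)$, so $\sum_{i,\sigma}\mathcal E_F=\mathcal E$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}_\nu\phi\le n\sqrt{\mathcal E}$.

For $\Omega_{ij}$, take $F=\{a,j,\bar j\}$ with $a$ in pair $i$, so that $C_a=\Omega_{ij}$. We can choose $a$, and $s$ in pair $j$, so that $m_s\ge Z/4$. Put $v_a=1/Z_{ij}$, $v_s=-1/m_s$ and the third coordinate zero. Since $g^l_{as}\le Z_{il}$, Lemmas 1 and 2 bound the squared difference of the means on $C_a$ and $C_s$ by
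$$\mathcal E\Big(1+4+\sum_{l\ne i,j}\frac{2Z_{il}Z_{lj}}{Z_{ij}m_s}\Big)\le8n\mathcal E.$$
Finally, the squared difference between the mean on $C_s$ and $E_\nu\phi$ is at most $4\operatorname{Var}_\nu\phi$. $\square$

**Proposition 2.** *For rational $y>0$, one can sample from $Q_y$ within total variation distance $\delta$ in time polynomial in the input length and $1/\delta$.*

*Proof.* First fix $\theta$, and suppose that we know numbers $\zeta_{ij}$ within a factor 10 of $Z_{ij}/Z$. Let $\pi$ be proportional to $W$ on $\Omega_0$ and to $W/\zeta_{ij}$ on $\Omega_{ij}$. Every class then has probability at least $1/(100n^2)$.

Let $P$ be the lazy Metropolis chain for $\pi$ that proposes to exchange a uniform element of $A$ with a uniform element of $A^c$. Take $c_F$ to be the value of $\phi$ at the set $F-s$ of largest probability. Two adjacent states lie in at most one common complete frame, so
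$$\mathcal E\le100n^2\sum_{\{A,A'\}\ \mathrm{adjacent}}\min\{\pi(A),\pi(A')\}\big(\phi(A)-\phi(A')\big)^2=200n^4\langle\phi,(I-P)\phi\rangle_\pi.$$

Let $g$ be the centred indicator of a defect class or of any subset of $\Omega_0$, and put $\phi=P^kg$. The spectrum of $P$ lies in $[0,1]$, so $\mathcal E\le200n^4/k$. By Lemma 3,
$$\langle g,P^kg\rangle_\pi=\langle g,\bar\phi-E_\nu\phi\rangle_\pi=O(n^{5/2}k^{-1/4}).$$
The average of $g$ along $L$ stationary steps therefore has mean square $O(n^{5/2}L^{-1/4})$. Starting from a law that is pointwise at most $e\nu$ multiplies this bound by at most $100en^2$.

From such a start, a run of polynomial length does two things, with any prescribed inverse polynomial error. Its class frequencies estimate every $Z_{ij}/Z$ within a factor 2. Also, a uniformly chosen visit to $\Omega_0$ has law close to $\nu$ in total variation, because the frequency of each fixed subset of $\Omega_0$ concentrates.

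Now vary $\theta$. At $\theta=0$ the law $\nu$ is a product measure and the ratios $Z_{ij}/Z$ are explicit. Each $W(A)$ is a polynomial in $\theta$ of degree at most $n$, with nonnegative coefficients of polynomial bit length. Hence, for a polynomially bounded $p$, moving from $0$ to $\theta=2^{-p}$ multiplies every weight by a factor in $[1,e]$. The same is true of each subsequent multiplication of $\theta$ by $1+1/n$.

Thus the sample from one stage is a valid start for the next, and its estimates remain accurate within $2e<10$. To keep the samples independent of the stored estimates, we generate the start of each estimation run, and the final sample, afresh by passing through all earlier stages. The errors add over polynomially many runs.

On a transversal $S\cup\overline{[n]\setminus S}$, the coefficient of $\theta^n$ vanishes unless $S$ is independent. For a base it is proportional to $Q_y(S)$, by Jacobi's identity
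$$\det N_{[n]\setminus S}=\det(I+K_S)/\det(I+K).$$
At the outset, multiply all $y_i$ by a common factor of polynomial bit length. This leaves $Q_y$ unchanged and makes the smaller independent sets negligible. Then, for a polynomially bounded $p$, the law $\nu$ is within $\delta/2$ of $Q_y$ once $\theta\ge2^p$. This takes $O(np)$ stages. $\square$

## 5 Approximation Analysis

The algorithm has three steps. It maximises the ellipsoid value, fits $P_y$ to the resulting marginals, and returns the best of several samples from $Q_y$.

**Theorem 1.** *Let $K$ be rational and positive semidefinite. Let $\kappa=1$ for a matroid given by a rational matrix, and $\kappa=2$ for one given by an independence oracle. For $\varepsilon\in(0,1)$, a randomised algorithm, running in time polynomial in the input length and $1/\varepsilon$, returns with probability at least $3/4$ a base $S$ with*
$$J(S)\ \ge\ \max_{\alpha\in\mathcal P}\Phi_{K/\kappa}(\alpha)-\varepsilon\ \ge\ \max_B\sum_{j=1}^rV\big(\lambda_j(K_B)/\kappa\big)-\varepsilon.$$

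*Proof.* The second inequality is (4). For the first, compute $\alpha\in\mathcal P$ whose value is within $\varepsilon/3$ of the maximum. Consider the convex function
$$t\mapsto\log\sum_Bh(B)e^{t'1_B}-t'\alpha.$$
It has gradient $\alpha(e^t)-\alpha$ and Hessian at most $nI$. It is bounded below by $\log\min_Bh(B)$, because $\alpha\in\mathcal P$.

We can estimate the gradient within $\eta/4$ in norm, using Proposition 2 with $K=0$. Start at $t=0$ and take gradient steps with step size $1/n$. While the estimated norm exceeds $3\eta/4$, each step lowers the function by $\Omega(\eta^2/n)$. After polynomially many steps we therefore have $y$, rounded to polynomial bit length, with $\|\alpha(y)-\alpha\|\le2\eta$. For a suitable inverse polynomial $\eta$, this changes $\Phi_{K/\kappa}$ by at most $\varepsilon/3$.

Let $\mu=E_{P_y}\det(I+K_S)$. Since $Q_y(S)=P_y(S)e^{J(S)}/\mu$, we have
$$Q_y\{J(S)<\log\mu-\varepsilon/3\}\le e^{-\varepsilon/3}\le1-\varepsilon/4.$$
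Draw $O(1/\varepsilon)$ samples with $\delta=\varepsilon/10$ and keep the best. Proposition 1 completes the proof. $\square$

Write $\mathrm{OPT}=\max_BJ(B)$. The additive error can be replaced by $\varepsilon\,\mathrm{OPT}$. If $r\max_iK_{ii}\le\varepsilon$, a base of largest trace already achieves $(1-\varepsilon)\mathrm{OPT}$. Otherwise $\mathrm{OPT}\ge\log(1+\varepsilon/r)$, and we apply Theorem 1 with error $\varepsilon^2/(2r)$.

For the unregularised problem, let $m=\min(r,\operatorname{rank}K)\ge1$, and let $D(S)$ be the product of the $m$ largest eigenvalues of $K_S$. This is $\det K_S$ if $m=r$, and it is the D-optimality criterion $\det\sum_{i\in S}x_ix_i'$ if $m=d$.

**Theorem 2.** *In randomised time polynomial in the input length and $1/\varepsilon$, one can find with probability at least $3/4$:*

1. *a base with $J(S)\ge(\rho-\varepsilon)\mathrm{OPT}$, if the matroid is given by a rational matrix;*
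2. *a base with $D(S)\ge e^{-\varepsilon}(\kappa e)^{-m}\max_BD(B)$, with $\kappa$ as in Theorem 1;*
3. *a base with $J(S)\ge\frac23\mathrm{OPT}$, for any matroid given by an independence oracle.*

*Proof.* Part 1 follows from Theorem 1 and the definition of $\rho$.

For part 2, apply Theorem 1 to $tK$ with error $\varepsilon/2$. At most $m$ eigenvalues of $K_B$ are nonzero. So for $t\ge1$ and every base $B$, inequality (3) gives
$$t^mD(S)+t^{m-1}\det(I+K)\ \ge\ \det(I+tK_S)\ \ge\ e^{-\varepsilon/2}(\kappa e)^{-m}t^mD(B).$$
The number $D(B)$ is a sum of principal minors, and has polynomial bit length. Hence some $t$ of polynomial bit length gives the claim.

For part 3 we use a second algorithm, based on the concavity idea of [9]. For $k\in\mathbb N^n$ let $f(k)=\log\det M_k$, where $M_k=I+\sum_ik_ix_ix_i'$. Let $\Psi(\alpha)=Ef(k)$ for independent Poisson variables $k_i$ with means $\alpha_i$. With $c_{ij}=x_i'M_k^{-1}x_j$,
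$$\partial_i\partial_j\Psi=E\log\Big(1-\frac{c_{ij}^2}{(1+c_{ii})(1+c_{jj})}\Big).$$
Expanding the logarithm and using the Schur product theorem shows that $\Psi$ is concave. The first and second differences of $f$ are bounded in absolute value by $\mathrm{OPT}$. The Frank–Wolfe method with sampled gradients therefore maximises $\Psi$ over $\mathcal P$ within $\varepsilon\,\mathrm{OPT}$ in polynomial time.

Since $f$ is concave in each coordinate, replacing the Poisson variables by Bernoulli variables with the same means does not decrease the expectation. Pipage rounding [7] then gives a base with expected value at least $\Psi(\alpha)$. Repetition attains this value within $\varepsilon\,\mathrm{OPT}$ with high probability.

Let $B$ be optimal, and put $U=\sum_j\lambda_j/(1+\lambda_j)$, summed over the eigenvalues of $K_B$. At $\alpha=1_B$ let $T_l=\{i:k_i\ge l\}$. Diminishing returns gives
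$$f(k)\ge f(1_{T_1})+\big[f(1_B+1_{T_2})-f(1_B)\big].$$
A normalised submodular function retains in expectation at least a fraction $p$ of its value when elements are kept independently with probability $p$. Also $f(2\cdot1_B)-f(1_B)\ge U\log2$. Hence
$$\Psi(1_B)\ge(1-1/e)\,\mathrm{OPT}+(1-2/e)\,U\log2.$$
This is at least $0.667\,\mathrm{OPT}$ when $U\ge0.195\,\mathrm{OPT}$. Otherwise, Theorem 1 and (3) give $\mathrm{OPT}-(1+\log2)U\ge0.669\,\mathrm{OPT}$, up to an arbitrarily small relative error. We run both algorithms and keep the better base. $\square$

## 6 Hardness: Partition Constraints

We now show that the loss in (4) cannot be avoided. Fix a rational $t=(1-z)/z^2>0$, so that $1+tz=1/z$. We place random orthonormal bases on the partition systems of Feige [11].

A label cover instance is a simple biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ on each edge. An edge is satisfied if $\pi_{uv}$ takes the label of $u$ to that of $v$. For every $\delta>0$, with suitable constant degrees and label sets, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can [11, 21].

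*Construction.* A *cell* is a pair $(v,\omega)$, where $v\in\mathcal V$ and $\omega$ maps $\Gamma$ to the neighbours of $v$. Each cell receives the same large constant number of coordinates. For $u\in\mathcal U$ and $a\in\Sigma$, the *block* $b=(u,a)$ consists of the coordinates of the cells $(v,\omega)$ with $v$ adjacent to $u$ and $\omega(\pi_{uv}(a))=u$. All blocks have the same size $L$, and there are $r=|\mathcal U|L$ coordinates in total.

In each block choose an independent orthonormal basis, Haar distributed in $SO(L)$. These basis vectors are the candidates, and $K$ is $t$ times their Gram matrix. For each $u$ and each $j\le L$, a base must contain the $j$th vector of exactly one block $(u,a)$. This is a partition matroid of rank $r$.

If a labelling satisfies all edges, its blocks partition the coordinates. It then gives a base with $K_S=tI$. From now on suppose that at most a fraction $\delta$ of the edges can be satisfied.

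*The expected value of a fixed base.* Let $S$ use a fraction $p_b$ of block $b$, so that $\sum_ap_{ua}=1$ for each $u$. Put
$$y_b=\frac{zp_b}{1-p_b+zp_b}\le p_b,\qquad Y_i=\sum_{b\ni i}y_b.$$
The binary Kullback–Leibler divergence is
$$\mathrm{KL}(p_b\|y_b)=-p_b\log z-\log(1+tzy_b).$$

Suppose that each vector of block $b$ is selected independently with probability $y_b$. The determinant is affine in each rank-one term, so the expectation of $e^J$ is $\prod_i(1+tY_i)$. After averaging over the random bases, $e^J$ depends only on the number of vectors selected from each block. These numbers agree with those of $S$ with probability at least $\prod_b(L+1)^{-1}e^{-L\,\mathrm{KL}(p_b\|y_b)}$. By Jensen's inequality,
$$\frac{E\,J(S)}r\le\frac1r\sum_i\log(1+tY_i)-\log z-\frac1{|\mathcal U|}\sum_b\log(1+tzy_b)+\frac{|\Sigma|\log(L+1)}L.\tag{7}$$

Fix $v$. For $c\in\Gamma$ and a neighbour $u$, let $y_{c,u}$ and $p_{c,u}$ be the sums of $y_{ua}$ and $p_{ua}$ over $a\in\pi_{uv}^{-1}(c)$. Write $E_u$ for the average over the neighbours of $v$, and put $\chi_v=\sum_c(E_up_{c,u})^2$.

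Give each $u$ the label $a$ with probability $p_{ua}$, and each $v$ the label $c$ with probability $E_up_{c,u}$. The expected fraction of satisfied edges is the average of $\chi_v$, which is therefore at most $\delta$.

In a uniformly chosen cell at $v$, the variable $Y=\sum_cy_{c,\omega(c)}$ is a sum of independent terms. For $s>0$ put $q_c=E_u(1-e^{-sty_{c,u}})$. Then
$$\begin{aligned}1-Ee^{-stY}&=1-\prod_c(1-q_c)\le1-e^{-\sum_cq_c}+\tfrac12\sum_cq_c^2\\&\le1-e^{-stz}+e^{-stz}\Big(\sum_cq_c-stz\Big)+\tfrac12s^2t^2\chi_v,\end{aligned}$$
where the last step uses the tangent to $1-e^{-x}$ at $stz$. Integrate against $e^{-s}ds/s$, using $\log(1+x)=\int_0^\infty(1-e^{-sx})e^{-s}ds/s$ and $1+tz=1/z$. This gives
$$E\log(1+tY)\le-\log z-(1-z)+\sum_cE_u\log(1+tzy_{c,u})+\tfrac12t^2\chi_v.$$
By subadditivity, the sum over $c$ is at most $E_u\sum_a\log(1+tzy_{ua})$. Averaged over $v$, this cancels the sum over blocks in (7). Hence
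$$\frac{E\,J(S)}r\le V(t)+\tfrac12t^2\delta+\frac{|\Sigma|\log(L+1)}L.\tag{8}$$

It remains to make this bound uniform over bases.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $\varepsilon\in(0,1)$ does a randomised polynomial-time algorithm achieve the ratio $\rho+\varepsilon$ for $J$, or the ratio $(e-\varepsilon)^{-m}$ for $D$. This holds even for partition matroids with $m=r=d$.*

*Proof.* Let $X$ be the $r\times r$ matrix of selected vectors. The gradient $2t(I+tXX')^{-1}X$ of $\log\det(I+tXX')$ has singular values at most $\sqrt t$. So $J(S)$ is a $\sqrt{tr}$-Lipschitz function of the random bases, in Frobenius norm. Concentration on products of $SO(L)$ [16, Theorem 5.17] gives
$$\Pr\{J(S)\ge E\,J(S)+\eta r\}\le\exp\big(-(L-2)\eta^2r/(24t)\big).$$
There are $|\Sigma|^r$ bases. Given $\eta>0$, choose first $\delta$ and then $L$. By (8) and a union bound, with probability at least $0.99$ every base has $J(S)\le r(V(t)+2\eta)$.

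In the satisfiable case, some base has $J(S)=r\log(1+t)$ and $D(S)=t^r$. Rounding the vectors to a fixed rational precision changes all these bounds on $J$ and $\log D$ by an arbitrarily small multiple of $r$.

Taking $t$ near the minimiser that defines $\rho$ proves the first claim. For the second, use $\log D(S)\le J(S)$ and take $t$ large, since $V(t)-\log t\to-1$. $\square$

## 7 Conclusions

A regularised covering ellipsoid with logarithmically charged distances determines the best polynomial-time guarantee for sensor selection under rationally represented matroids, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Its value can always be rounded to a base, at every noise level and in the noiseless limit. The polynomial in our running time is large, and we have not tried to reduce it.

For arbitrary matroids, under the same assumption, the optimal ratio lies between $2/3$ and $\rho$. The only place where our argument loses is the factor two in (P4). Proving Proposition 1 with $\kappa=1$ for all matroids would close this gap.

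## References

1. Anari, N., Oveis Gharan, S. A Generalization of Permanent Inequalities and Applications in Counting and Optimization, STOC, 2017.
2. Anari, N., Oveis Gharan, S., Vinzant, C. Log-Concave Polynomials, Entropy, and a Deterministic Approximation Algorithm for Counting Bases of Matroids, FOCS, 2018.
3. Brändén, P. Polynomials with the Half-Plane Property and Matroid Theory, Advances in Mathematics **216**, 2007.
4. Brändén, P., Huh, J. Lorentzian Polynomials, Annals of Mathematics **192**, 2020.
5. Brown, A., Laddha, A., Pittu, M., Singh, M. Efficient Determinant Maximization for All Matroids, preprint, 2022.
6. Brown, A., Laddha, A., Pittu, M., Singh, M., Tetali, P. Determinant Maximization via Matroid Intersection Algorithms, FOCS, 2022.
7. Călinescu, G., Chekuri, C., Pál, M., Vondrák, J. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint, SIAM Journal on Computing **40**, 2011.
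8. Dolia, A.N., De Bie, T., Harris, C.J., Shawe-Taylor, J., Titterington, D.M. The Minimum Volume Covering Ellipsoid Estimation in Kernel-Defined Feature Spaces, ECML, 2006.
9. Dughmi, S., Roughgarden, T., Yan, Q. From Convex Optimization to Randomized Mechanisms: Toward Optimal Combinatorial Auctions, STOC, 2011.
10. Ebrahimi, J.B., Straszak, D., Vishnoi, N.K. Subdeterminant Maximization via Nonconvex Relaxations and Anti-Concentration, FOCS, 2017.
11. Feige, U. A Threshold of ln n for Approximating Set Cover, Journal of the ACM **45**, 1998.
12. Fiedler, M. Bounds for the Determinant of the Sum of Hermitian Matrices, Proceedings of the AMS **30**, 1971.
13. Grötschel, M., Lovász, L., Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. Gurvits, L. Van der Waerden/Schrijver–Valiant Like Conjectures and Stable (aka Hyperbolic) Homogeneous Polynomials: One Theorem for All, Electronic Journal of Combinatorics **15**, 2008.
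15. Jerrum, M., Sinclair, A., Vigoda, E. A Polynomial-Time Approximation Algorithm for the Permanent of a Matrix with Nonnegative Entries, Journal of the ACM **51**, 2004.
16. Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
17. Nikolov, A. Randomized Rounding for the Largest Simplex Problem, STOC, 2015.
18. Nikolov, A., Singh, M. Maximizing Determinants under Partition Constraints, STOC, 2016.
19. Ohsaka, N. Some Inapproximability Results of MAP Inference and Exponentiated Determinantal Point Processes, arXiv:2109.00727, 2021.
20. OpenAI. Approximate Counting of Common Bases of Two Matroids, preprint, 2026 (cited from memory, for attribution only).
21. Raz, R. A Parallel Repetition Theorem, SIAM Journal on Computing **27**, 1998.
22. Sviridenko, M., Vondrák, J., Ward, J. Optimal Approximation for Submodular and Supermodular Optimization with Bounded Curvature, Mathematics of Operations Research **42**, 2017.
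23. Verdú, S., Shamai, S. Spectral Efficiency of CDMA with Random Spreading, IEEE Transactions on Information Theory **45**, 1999.
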